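# Polynomial-Time Private Feature Selection via Reweighting Stability, and the Convexity of Bounded Influence

Claude

*Autonomous unpublished manuscript*

## Abstract

Smith and Thakurta gave two generic ways to release the output of a stable model selector with $(\epsilon,\delta)$-differential privacy. One needs the distance to instability, which is hard to compute in general. The other is efficient, but multiplies the sample size by $k=\log(1/\delta)/\epsilon$. We give a third, which applies to selectors that are smooth functions of weights placed on the records. It rests on a convexity property: after a logarithmic change of variables and an entropy correction, the weights under which all small groups of records have small influence form a convex set.

We obtain two statistical results, both in polynomial time in the real-arithmetic model. First, if constant-degree polynomials estimate each bit of a model with small mean squared error from $n_0$ log-concave samples, then $\tilde O(n_0+k\sqrt{n_0})$ samples suffice to select the model privately.

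Second, consider $s$-sparse regression with an incoherent sub-Gaussian design, sub-Gaussian noise of level $\sigma$, and nonzero coefficients of magnitude in $[\tau,1]$. If the dimension and $1/\tau$ are polynomial in the sample size $n$, then for every fixed $\gamma>0$ the support can be recovered privately once
$$n\ \ge\ \tilde O(s+\sigma^2/\tau^2)+O\big(k(\sqrt s+\sigma/\tau)\,n^\gamma\big).$$
The privacy term is thus of lower order until $k$ is nearly $\sqrt s$. When $\sigma/\tau\ge\sqrt s$, the bound is optimal up to the factor $n^\gamma$ and logarithms in $n$ and $1/\delta$.

## 1 Introduction

A model selector maps a data set to a discrete answer, such as the set of features to use in a regression. When the answer is well defined, no single record should matter much, and one expects privacy to cost few additional samples. The difficulty is computational. A private algorithm must check that no small group of records controls the answer, and the check must itself be private.

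Smith and Thakurta [20] framed this as a search for efficient, low-sensitivity proxies for the distance to instability. Their general proxy uses subsampling and turns a sample size $n_0$ into $O(kn_0)$. Their proxy for the Lasso reaches the nonprivate sample size $O(s\log p)$, but only when the sparsity $s$ is at most polylogarithmic in the dimension $p$. This leaves open which selectors admit an efficient proxy without the factor $k$, and whether sparse regression does at general sparsity.

**Our Contributions.** We construct such a proxy for a broad class of selectors. It is the value of a convex program with one variable per record. We apply it to polynomials, to well-conditioned smooth programs of arbitrary depth, and to sparse regression.

**Differential privacy.** A data set $\mathcal D$ is a list of $n$ records, where $n$ is public. Two data sets are *neighbors* if they differ in one record.

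**Definition 1** (Differential privacy [9])**.** *An algorithm $\mathcal A$ is $(\epsilon,\delta)$-differentially private if $\Pr[\mathcal A(\mathcal D)\in\mathcal O]\le e^\epsilon\Pr[\mathcal A(\mathcal D')\in\mathcal O]+\delta$ for all neighbors $\mathcal D,\mathcal D'$ and all events $\mathcal O$.*

Throughout, $0<\epsilon\le1$, $0<\delta\le1/e$ and $k=\log(1/\delta)/\epsilon$. Running times count operations on real numbers, including elementary functions and Laplace sampling.

### 1.1 Generic Algorithms for Smooth Selectors

Give record $i$ a weight $w_i$, so that $w=\mathbf 1$ is the original data set and $w_i=0$ deletes the record. A mixed partial derivative in the weights measures the joint influence of a group of records. Theorem 3 privately releases the answer whenever these derivatives shrink by a factor $\tilde\Omega(k)$ per order, provided that finitely many orders control the next two. It has two consequences.

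- *Polynomial selectors* (Theorem 6). On log-concave data, every accurate selector given by constant-degree polynomials can be made private in polynomial time with $\tilde O(n_0+k\sqrt{n_0})$ samples. The dimension and the number of output bits enter only through logarithms.
- *Smooth programs* (Theorem 9). Consider a program of polynomial size $P$ that applies analytic gates to empirical averages. Suppose its intermediate values barely move, and it stays polynomially well conditioned, when any $O(1/\gamma)$ records receive complex weights as large as $kP^\gamma$. Then the signs of its outputs, if bounded away from zero, can be released privately in polynomial time. We call this *reweighting stability*.

Both conditions concern only records that are present in the data. The original selector need not tolerate the insertion of a malicious record. The private selector nevertheless tolerates $k$ arbitrary replacements.

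**Technique: Convexity in the logarithms of the weights.** A natural proxy is the number of records that must be deleted to make all influences small. Computing it resembles hypergraph vertex cover, except that each deletion also changes the hypergraph.

We relax it by writing $w_i\approx e^{-u_i}$. The weighted influence of a group $B$ is then $e^{-\sum_{i\in B}u_i}$ times a derivative. The first factor is convex. The curvature contributed by the second is governed by the influences of slightly larger groups, and a small entropy term absorbs it. If the constraints are listed from large groups to small ones, each is convex on the region cut out by its predecessors. That is enough for the ellipsoid method.

### 1.2 Feature Selection for Sparse Linear Regression

Let $y=\langle x,\theta^*\rangle+\xi$, where $\theta^*\in\mathbb R^p$ has at most $s$ nonzero entries, each of magnitude in $[\tau,1]$. Put $W=n+p+1/\tau$. For each fixed $\gamma>0$, Theorem 12 recovers the signed support privately, in time polynomial in $W$, when
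$$n\ \gtrsim\ \Big(s+\frac{\sigma^2}{\tau^2}\Big)\log W\,\log\frac2\tau\ +\ k\Big(\sqrt s+\frac\sigma\tau\Big)W^\gamma .$$

For example, take $\sigma=1$, $\tau=s^{-1/2}$ and $p$ polynomial in $s$. Subsampling an optimal nonprivate selector uses about $ks$ records. Our bound is $\tilde O(s)$ for all $k\le s^{0.49}$.

**Assumptions.** Privacy holds on every input. For accuracy, the design and noise are sub-Gaussian, and the population covariance satisfies an incoherence condition (Assumption 11). This covers the isotropic stochastic model of [20] after rescaling, any known well-conditioned covariance, and unknown covariances with weak correlations.

The exponent in the running time grows with $1/\gamma$, and we make no claim of practicality. We also do not claim that the term $k\sqrt s$ is optimal when $\sigma/\tau\ll\sqrt s$.

### 1.3 Prior Work on Stability and Private Selection

*Generic methods.* Our release step is propose-test-release, due to Dwork and Lei [8], in the proxy form of [20]. Linder et al. [14] obtain additive overhead for black-box functions that are stable under deletions, but use $n^{\Theta(k)}$ evaluations. For monotone statistics, Brown et al. [4] save a factor $t$ over subsampling in time $e^{O(t)}$, and show that this is essentially optimal with black-box access. We avoid that barrier by using derivatives.

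*Reweighting.* Downweighting influential records is an established idea. It underlies stable estimators for means, covariances and least squares [3, 2], and the private U-statistics of Chaudhuri et al. [7], which use first-order projections. Narayanan [16] treats the quadratic statistic of Gaussian mean testing, where he obtains sharper rates than our general theorem gives. Hopkins et al. [13] derive low-sensitivity scores from sum-of-squares relaxations of particular estimation problems.

Expanding an estimator in its weights is the higher-order infinitesimal jackknife [10]. Our use of short Taylor series on a complex disc is in the spirit of Barvinok's interpolation method [1]. To our knowledge, the convexity lemma and its use for privacy are new.

*Sparse regression.* The closest result is that of Gu and Cai [12]. They sharpen the Lasso certificate of [20] and obtain nearly minimax signal conditions on their regular model classes. Their certificate never exceeds $n/(2s)$, so their efficient algorithm needs $n\gtrsim s/\epsilon$. They also give an optimal exponential-time procedure for independent Gaussian designs. The guarantees for private hard thresholding [5] and private best subset selection [19, 18] likewise need $n\gtrsim s/\epsilon$. Some of these works allow more general designs than we do, and some achieve pure privacy.

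If the features are uncorrelated and $\|\theta^*\|_2^2\lesssim s\tau^2+\sigma^2$, one can simply threshold marginal correlations. In general that method needs about $(\|\theta^*\|_2^2+\sigma^2)/\tau^2$ records, which can be $s^2$ in the example above. With correlated features it can be inconsistent.

## 2 Bounded Influence and Privacy

For a multiset $B$ of elements of $[n]$, let $B_i$ be the multiplicity of $i$ and $|B|=\sum_iB_i$. Write $\partial^B$ for the corresponding derivative in $w$, and $v^B=\prod_iv_i^{B_i}$. The empty multiset is allowed.

**Definition 2** (Graded system)**.** *A graded system of order $q\ge1$, ratio $R\ge1$ and bound $\Gamma\ge1$ is a list of smooth, data-dependent functions $F_1,\dots,F_M:\mathbb R^n\to\mathbb R$, some marked as outputs, with public thresholds $t_{g,j}>0$ for $0\le j\le q+2$. It satisfies the following on every data set.*

1. ***Locality.*** *On the hyperplane $w_i=0$, no $F_g$ depends on record $i$.*
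2. ***Grading.*** *$t_{g,j+1}\le t_{g,j}/R$, and outputs have $t_{g,1}\le1/R$.*
3. ***Closure.*** *Let $w\in[0,1]^n$ and $v\in[0,2]^n$. If $|v^B\partial^BF_l(w)|\le4t_{l,|B|}$ for all $l<g$ and $|B|\le q$, then*
$$|v^B\partial^BF_g(w)|\le4t_{g,|B|}\ \text{ for }|B|\in\{q+1,q+2\},\qquad |\partial^BF_g(w)|\le\Gamma t_{g,|B|}\ \text{ for }|B|\le q .$$

*A data set $\mathcal D$ is* regular *if $|\partial^BF_g(\mathbf 1)|\le t_{g,|B|}$ for all $g$ and $|B|\le q$, and every output has $|F_g(\mathbf 1)|\ge2$. Its answer $f(\mathcal D)$ is the vector of signs of the outputs at $w=\mathbf 1$.*

**The proxy.** Set $\nu=20^{-q}/(\Gamma R)$ and $U=\log(1+1/\nu)$. For $u\in[0,U]^n$, let
$$v_i=(1+\nu)e^{-u_i},\qquad w_i=v_i-\nu .$$
Thus $u_i=0$ keeps record $i$ and $u_i=U$ deletes it. Define
$$\varphi(a)=(a+1/n)\log(1+na),\qquad\Omega(u)=\sum_i\varphi(u_i),\qquad c_{g,B}(u)=v^B\partial^BF_g(w),$$
and put $\Delta=\lceil\varphi(U)+U+3\rceil$ and $K=8\Delta\lceil k\rceil$.

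The *test functions* form an ordered list. The first is $\Omega$. Then, for $g=1,\dots,M$ in turn, come the functions
$$\Omega(u)+K\sqrt{1+\big(c_{g,B}(u)/t_{g,|B|}\big)^2},\qquad|B|\le q,\tag{1}$$
in order of decreasing $|B|$. If $g$ is an output, these are followed by
$$\Omega(u)+\frac{5K}{1+F_g(w)^2}.\tag{2}$$
Let $\Psi_{\mathcal D}(u)$ be the maximum of all test functions, and let
$$S(\mathcal D)=\min\{3K,\ \min_u\Psi_{\mathcal D}(u)\}.$$

**Algorithm 1** ($\mathcal A_{wt}$: Release by convex reweighting).

1. For $\lambda=1,\dots,3K-1$, use the ellipsoid method to look for a point $u$ with $\Psi_{\mathcal D}(u)\le\lambda$.
2. Let $\hat S$ be the first $\lambda$ for which a point is found. If there is none, set $\hat S=3K$ and output $\perp$.
3. If $\hat S+\mathsf{Lap}(\Delta/\epsilon)\le2K$, output the signs of the output functions at the point found. Otherwise output $\perp$.

**Theorem 3.** *There is an absolute constant $C$ such that the following holds for every graded system with $R\ge Ck\,(q+\log(n\Gamma R))^3$.*

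1. *$\mathcal A_{wt}$ is $(\epsilon,\delta)$-differentially private.*
2. *If $\mathcal D$ is regular and $\mathcal D'$ differs from it in at most $k$ records, then $\mathcal A_{wt}(\mathcal D')=f(\mathcal D)$ with probability at least $1-\delta$.*
3. *The running time is polynomial in $M$, $n^q$, $R$ and the time to evaluate a derivative of order at most $q+1$.*

We choose $C$ so that the hypothesis implies
$$R\ge64KU.\tag{3}$$
This is possible because $U=O(\Lambda)$ and $\Delta=O(\Lambda^2)$, where $\Lambda=q+\log(n\Gamma R)$. The theorem follows from two lemmas, both of which assume (3). Proofs are in Appendix A.

**Lemma 4** (Convexity)**.** *Let $\lambda\le4K$. Each test function is convex on the set of $u\in[0,U]^n$ where all earlier test functions are at most $\lambda$, and this set is convex. In particular, $\{\Psi_{\mathcal D}\le\lambda\}$ is convex.*

By (2), no output vanishes on $\{\Psi_{\mathcal D}\le4K\}$. Since this set is convex, the signs of the outputs are constant on it. When it is nonempty, call them $\hat f(\mathcal D)$.

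**Lemma 5** (Sensitivity)**.** *For neighbors $\mathcal D$ and $\mathcal D'$, we have $|S(\mathcal D)-S(\mathcal D')|\le\Delta-2$. If $S(\mathcal D)<3K$, then $\hat f(\mathcal D')$ is defined and equals $\hat f(\mathcal D)$.*

## 3 Stability of Polynomials and Smooth Programs

### 3.1 Polynomial Selectors

Encode a model as a string $b\in\{-1,1\}^M$. The next theorem makes no stability assumption. Stability follows from accuracy.

**Theorem 6.** *For each $\ell\ge1$ there is a constant $C$ with the following property. Let $f_1,\dots,f_M$ be given polynomials of total degree at most $\ell$ in $n_0\ge\ell$ records from $\mathbb R^p$. Let $P\ge C$ bound $n$, $p$, $M$ and the absolute values of all coefficients. Suppose that*
$$n\ge C\,(n_0+k\sqrt{n_0})\log^{2\ell+3}P .$$
*Then there is an $(\epsilon,\delta)$-differentially private algorithm on $n$ records, running in time polynomial in $P$, with this guarantee. If the records are i.i.d. from a log-concave distribution with $\mathbb E\|x\|_2^2\le P$, and $\mathbb E(f_g-b_g)^2\le1/4$ for every $g$, then it outputs $b$ with probability at least $1-\delta-1/P$.*

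The proof (Appendix B.1) turns each $f_g$ into a weighted U-statistic. Its derivatives of order $j$ have size about $(\sqrt{n_0}/n)^j$, and those of order above $\ell$ vanish.

### 3.2 Smooth Programs

Iterative methods with thresholding do not have constant degree, so we need a larger class.

**Definition 7** (Smooth program)**.** *A smooth program with bounds $1\le V\le P$ acts on $n\le P$ records $x_1,\dots,x_n$. It has at most $P$ gates, evaluated in order by*
$$z_g=G_g(z_1,\dots,z_{g-1})+\sum_{i=1}^nw_i\,h_{g,i}(x_i).$$
*The $h_{g,i}$ are real functions bounded by $P$ in absolute value. Each $G_g$ is independent of the data, real on real inputs, and holomorphic on a neighborhood of the tube $\|\operatorname{Im}z\|_\infty\le1$. It satisfies $|G_g|\le P$ on the part of the tube where $\|\operatorname{Re}z\|_\infty\le5V$. The $h_{g,i}$ and the derivatives of $G_g$ of any fixed order are computable in time polynomial in $P$.*

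*Some gates are outputs. The program's answer is the vector of their signs at $w=\mathbf 1$.*

Let $G'$ be the Jacobian of $G$, which is strictly lower triangular, and let
$$Q(w)=\big(I-G'(z(w))\big)^{-1}.$$
The entry $Q_{gl}$ is the rate at which an error at gate $l$ affects gate $g$.

**Definition 8** (Reweighting stability)**.** *Call $w\in\mathbb C^n$ admissible if $w-\mathbf 1$ has at most $q$ nonzero entries and $\|w-\mathbf 1\|_1\le R$. The program is $(R,q)$-reweighting stable on $\mathcal D$ if:*

1. *$\|z(\mathbf 1)\|_\infty\le V$, and every output has $|z_g(\mathbf 1)|\ge2$;*
2. *for every admissible $w$, we have $\|z(w)-z(\mathbf 1)\|_\infty\le1/2$, and all entries of $Q(w)$ have modulus at most $P$.*

**Theorem 9.** *Fix $\gamma\in(0,1)$ and let $q=3\lceil48/\gamma\rceil$. Let $P$ be sufficiently large in terms of $\gamma$, and suppose that $R=kP^\gamma\le P$. Every smooth program with bounds $V,P$ has an $(\epsilon,\delta)$-differentially private version that runs in time polynomial in $P$.*

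*If the program is $(R,q)$-reweighting stable on $\mathcal D$, the private version returns its answer on $\mathcal D$ with probability at least $1-\delta$. This remains true after any $k$ records are replaced.*

The graded system is as follows. Put
$$J=q/3,\qquad\rho=P^{\gamma/3},\qquad R_0=R/q^2,\qquad\vartheta_j=R_0^{-j}\rho^{2\max(j-J,0)}.$$
For each gate $g$ in order, list $z_g$ and then the entries of row $g$ of $Q$. The thresholds of $z_g$ are $V$ at order $0$ and $\vartheta_j$ at order $j\ge1$. The thresholds of an entry of $Q$ are $P\vartheta_j$.

**Lemma 10** (Closure)**.** *This is a graded system of order $q$, ratio $R_0/\rho^2$ and bound $P^{20q}$.*

*Proof sketch.* The tested derivatives give Taylor polynomials for $z$ and $Q$. On a slightly smaller disc, these satisfy the program's equations up to error $P^{-10}$. A Newton–Kantorovich argument shows that the true run stays close to them, whatever the depth of the program. Cauchy's estimates then bound the untested derivatives. Appendix B.2 gives the full proof.

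*Proof of Theorem 9.* For large $P$, the ratio $R_0/\rho^2=kP^{\gamma/3}/q^2$ satisfies the hypothesis of Theorem 3.

Suppose the program is reweighting stable on $\mathcal D$, and let $1\le|B|\le q$. The polydisc of radius $R/q$ about $\mathbf 1$ in the coordinates of $B$ is admissible. Cauchy's estimate gives
$$|\partial^Bz_g(\mathbf 1)|\le|B|!\,(q/R)^{|B|}\le R_0^{-|B|},$$
and likewise $|\partial^BQ_{gl}(\mathbf 1)|\le PR_0^{-|B|}$. The conditions of order $0$ are part of Definition 8. So $\mathcal D$ is regular, and Theorem 3 applies. □

## 4 Private Support Selection for Sparse Linear Regression

We allow a public preconditioner $\Theta\in\mathbb R^{p\times p}$. The default is $\Theta=I$. If the covariance $\Sigma$ is known, one can take $\Theta=\Sigma^{-1}$.

**Assumption 11.** *The records are i.i.d. copies of $(x,y)$ with $y=\langle x,\theta^*\rangle+\xi$, and the following hold.*

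1. ***Sparsity.*** *The support $H$ of $\theta^*$ has size at most $s$, where $1\le s\le p$, and $\tau\le|\theta^*_j|\le1$ for $j\in H$.*
2. ***Tails.*** *$\|\langle x,a\rangle\|_{\psi_2}\le\kappa\|a\|_2$ for all $a$, $\|\xi\|_{\psi_2}\le\sigma$, and $\mathbb E[x\xi]=0$. The rows of $\Theta$ have Euclidean norm at most $\kappa$.*
3. ***Incoherence.*** *With $\Sigma=\mathbb E[xx^T]$, we have $\sum_{l\in H}|(I-\Theta\Sigma)_{jl}|\le1/4$ for every $j\in[p]$.*

**Theorem 12.** *For all $\gamma\in(0,1)$ and $\kappa\ge1$ there are a constant $C$ and an $(\epsilon,\delta)$-differentially private algorithm, running in time polynomial in $W=n+p+1/\tau$, with the following guarantee. If Assumption 11 holds and*
$$n\ \ge\ C\Big(s+\frac{\sigma^2}{\tau^2}\Big)\log W\,\log\frac2\tau+Ck\Big(\sqrt s+\frac\sigma\tau\Big)W^\gamma,\tag{4}$$
*then it outputs the signed support of $\theta^*$ with probability at least $1-\delta-1/W$. This remains true if an adversary who sees the data replaces $k$ records. The algorithm is given $\tau$ and $\Theta$, but not $s$, $\sigma$ or $\Sigma$.*

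### 4.1 Support Selection via Smooth Thresholding

The underlying nonprivate selector is iterative soft thresholding with decreasing thresholds (cf. [15]), with a fresh batch of records in each round. Sample splitting is also used for optimal nonprivate selection in [17].

Clip every entry of the data to $[-W,W]$. Let $e_r=(3/4)^r$, and let $T\ge0$ be the first integer with $e_T\le\tau$. Take disjoint batches $I_0,\dots,I_T$ of size $m=\lfloor n/(T+1)\rfloor$. Set $L=20\log W$ and $a_r=0.4e_r/L$, and define the smooth threshold
$$\eta(z)=\log(1+e^{z-L})-\log(1+e^{-z-L}).$$
Starting from $\theta_0=0$, compute
$$A_r=\frac1m\sum_{i\in I_r}w_i\Theta x_ix_i^T,\qquad b_r=\frac1m\sum_{i\in I_r}w_i\Theta x_iy_i,$$
$$Z_r=\frac{\theta_r+b_r-A_r\theta_r}{a_r},\qquad\theta_{r+1}=a_r\,\eta(Z_r),$$
with $\eta$ applied coordinatewise. The gates are the entries of $A_r/W^4$, $b_r/W^4$ and $Z_r$, followed by the $2p$ outputs $\pm Z_{T,j}-1.25L$.

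**Lemma 13.** *For large $W$, this is a smooth program with $V=W^2$ and $P=W^{10}$. Fix $q$, and suppose that Assumption 11 and (4) hold with $C$ large enough in terms of $q,\gamma,\kappa$. With probability at least $1-1/W$, the program is $(kW^{\gamma/2},q)$-reweighting stable and its answer encodes the signed support of $\theta^*$.*

The proof is in Appendix C. Theorem 12 follows by applying Theorem 9 with $\gamma/20$ in place of $\gamma$, so that $R=kW^{\gamma/2}$. If $n<CkW^\gamma$, then (4) fails and the algorithm simply outputs $\perp$. Otherwise $W$ is large and $R\le n\le P$, as Theorem 9 requires.

### 4.2 Note on Optimal Sample Complexity

A standard two-point argument shows that the main terms cannot be removed, even with unlimited computation. Finer lower bounds for regression appear in [12].

**Proposition 14.** *Let $\delta\le\epsilon$, and consider $(\epsilon,\delta)$-differentially private algorithms with success probability at least $2/3$. Some problems covered by Theorem 6 require $\Omega(n_0+\sqrt{n_0}/\epsilon)$ records. Signed support recovery with a standard Gaussian design and $N(0,\sigma^2)$ noise requires $\Omega(\sigma^2/\tau^2+\sigma/(\tau\epsilon))$ records.*

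*Proof.* For the first claim, take the distributions $N(\pm\alpha,1)$ with $\alpha=2/\sqrt{n_0}$. The sample mean divided by $\alpha$ estimates the sign with mean squared error $1/4$. For the second, take $\theta^*=(\pm\tau,0,\dots,0)$ and $\alpha=\tau/\sigma$.

In both cases the two laws of a record have Kullback–Leibler divergence $2\alpha^2$, and hence total variation distance at most $\alpha$. Pinsker's inequality gives $n=\Omega(1/\alpha^2)$. Changing the law of one record changes the probability of any output by at most $\alpha(e^\epsilon-1+\delta)\le3\alpha\epsilon$. Hence $3n\alpha\epsilon\ge1/3$. □

## References

[1] A. Barvinok. *Combinatorics and Complexity of Partition Functions*. Springer, 2016.

[2] G. Brown, J. Hayase, S. Hopkins, W. Kong, X. Liu, S. Oh, J. C. Perdomo, and A. Smith. Insufficient statistics perturbation: Stable estimators for private least squares. In *COLT*, 2024.

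[3] G. Brown, S. Hopkins, and A. Smith. Fast, sample-efficient, affine-invariant private mean and covariance estimation for subgaussian distributions. In *COLT*, 2023.

[4] G. Brown, E. Linder, M. Majid, and V. Singhal. Privately estimating monotone statistics in polynomial time. arXiv:2605.27912, 2026.

[5] T. T. Cai, Y. Wang, and L. Zhang. The cost of privacy: Optimal rates of convergence for parameter estimation with differential privacy. *Annals of Statistics*, 2021.

[6] A. Carbery and J. Wright. Distributional and $L^q$ norm inequalities for polynomials over convex bodies in $\mathbb R^n$. *Mathematical Research Letters*, 2001.

[7] K. Chaudhuri, P.-L. Loh, S. Pandey, and P. Sarkar. On differentially private U statistics. In *NeurIPS*, 2024.

[8] C. Dwork and J. Lei. Differential privacy and robust statistics. In *STOC*, 2009.

[9] C. Dwork, F. McSherry, K. Nissim, and A. Smith. Calibrating noise to sensitivity in private data analysis. In *TCC*, 2006.

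[10] R. Giordano, M. I. Jordan, and T. Broderick. A higher-order Swiss army infinitesimal jackknife. arXiv:1907.12116, 2019.

[11] M. Grötschel, L. Lovász, and A. Schrijver. *Geometric Algorithms and Combinatorial Optimization*. Springer, 1988.

[12] J. Gu and T. T. Cai. Learning sparse support under differential privacy: Adaptive algorithms and minimax limits. arXiv:2610.05867, 2026.

[13] S. Hopkins, G. Kamath, M. Majid, and S. Narayanan. Robustness implies privacy in statistical estimation. In *STOC*, 2023.

[14] E. Linder, S. Raskhodnikova, A. Smith, and T. Steinke. Privately evaluating untrusted black-box functions. In *STOC*, 2025.

[15] A. Maleki. Coherence analysis of iterative thresholding algorithms. In *Allerton*, 2009.

[16] S. Narayanan. Private high-dimensional hypothesis testing. In *COLT*, 2022.

[17] M. Ndaoud and A. B. Tsybakov. Optimal variable selection and adaptive noisy compressed sensing. *IEEE Transactions on Information Theory*, 2020.

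[18] P. Prastakos, K. Behdin, and R. Mazumder. Differentially private high-dimensional variable selection via integer programming. arXiv:2510.22062, 2025.

[19] S. Roy, Z. Wang, and A. Tewari. On the computational complexity of private high-dimensional model selection. arXiv:2310.07852, 2023.

[20] A. Smith and A. Thakurta. Differentially private feature selection via stability arguments, and the robustness of the Lasso. In *COLT*, 2013.

## A Bounded Influence and Privacy

Since $dv_i/du_i=dw_i/du_i=-v_i$, we have
$$\frac{\partial c_{g,B}}{\partial u_i}=-B_i\,c_{g,B}-c_{g,B+i}.\tag{5}$$
Write $\psi(c)=\sqrt{1+c^2}$ and $\chi(c)=5/(1+c^2)$. We use the bounds $|\psi'|\le1$, $\psi''\ge0$, $|\chi'|\le4$ and $\chi''\ge-10$. If the test function (1) is at most $4K$, then $|c_{g,B}|\le4t_{g,|B|}$.

### A.1 Proof of Lemma 4

We use induction along the list. The first function $\Omega$ is convex on the box, since $\varphi''(a)=1/(a+1/n)$.

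Consider a later test function. By induction, the set $\mathcal C$ on which its predecessors are at most $\lambda$ is convex. It suffices to show that its second derivative is nonnegative at every $u\in\mathcal C$, in every direction $d\in\mathbb R^n$. Dots denote derivatives in this direction.

*The entropy term.* Since $\varphi(a)\ge a$, we have $\sum_i(u_i+1/n)\le4K+1\le5K$. Also $u_i+1/n\le2U$. Using each bound for half of the sum, the first through Cauchy–Schwarz, gives
$$\ddot\Omega=\sum_i\frac{d_i^2}{u_i+1/n}\ \ge\ \frac{\|d\|_1^2}{10K}+\frac{\|d\|_2^2}{4U}.\tag{6}$$

*Tests of the form (1).* Drop the index $g$, and put $t=t_{|B|}$ and
$$c=\frac{c_B}t,\qquad\beta=\sum_iB_id_i,\qquad a=\frac1t\sum_id_ic_{B+i},\qquad b=\frac1t\Big(\sum_id_i^2c_{B+i}+\sum_{i,l}d_id_lc_{B+i+l}\Big).$$
By (5), $\dot c=-\beta c-a$ and $\dot a=-\beta a-b$. Therefore $\ddot c=\beta^2c+2\beta a+b$.

Every $B'$ of size $|B|+1$ or $|B|+2$ satisfies $|c_{B'}|\le4t_{|B'|}$. For $|B'|\le q$ this follows from an earlier test, and for $|B'|>q$ it follows from closure. By grading,
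$$|a|\le\frac{4\|d\|_1}R,\qquad|b|\le\frac{4\|d\|_2^2}R+\frac{4\|d\|_1^2}{R^2}.\tag{7}$$
Since $\psi''\ge0$, the second derivative of $\psi(c)$ is at least
$$\psi'(c)\,\ddot c=\frac{(\beta c+a)^2-a^2+cb}{\sqrt{1+c^2}}\ \ge\ -a^2-|b|.$$
No bound on $c$ itself was needed.

*Tests of the form (2).* Repeat the calculation with $B=\emptyset$ and $t=1$. Then $\beta=0$, and (7) holds because outputs have $t_1\le1/R$ and $t_2\le1/R^2$. The second derivative of $\chi(c)$ is $\chi''(c)a^2+\chi'(c)b\ge-10a^2-4|b|$.

In both cases the second derivative of the test function is at least
$$\ddot\Omega-K\Big(\frac{176\|d\|_1^2}{R^2}+\frac{16\|d\|_2^2}R\Big).$$
This is nonnegative by (3) and (6), since $U\ge1$. □

### A.2 Proof of Lemma 5

Let $\mathcal D$ and $\mathcal D'$ differ in record $i$. Suppose $S(\mathcal D)<3K$, and start from a minimizer of $\Psi_{\mathcal D}$.

*Deleting the record.* Increase $u_i$ continuously to $U$. This raises $\Omega$ by at most $\varphi(U)$. While $\Psi_{\mathcal D}\le4K$, the other summand of each test function grows at rate at most $1$:

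- In (1), the contribution of $-B_ic_{g,B}$ in (5) is nonpositive, because $c\,\psi'(c)\ge0$. The contribution of $c_{g,B+i}$ is at most $4K/R$, using closure when $|B|=q$.
- In (2), the rate is at most $16K/R$.

The total increase is at most $\varphi(U)+U\le\Delta-3<K$. So the path never reaches level $4K$, and it ends at a point $u^*$ with $w_i=0$ and
$$\Psi_{\mathcal D}(u^*)\le S(\mathcal D)+\Delta-3 .$$

*Replacing the record.* We show by induction on $g$ that every test function of $\mathcal D'$ is at most $\Psi_{\mathcal D}(u^*)+1\le4K$ at $u^*$.

By locality, the tests (2), and the tests (1) with $i\notin B$, have the same value on both data sets. Now let $i\in B$. The induction hypothesis lets us apply closure to $\mathcal D'$. Since $v_i=\nu$,
$$|c_{g,B}|/t_{g,|B|}\le\nu2^q\Gamma\le1/R\le1/K .$$
So this test is at most $\Omega(u^*)+K+1\le\Psi_{\mathcal D}(u^*)+1$, which completes the induction.

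It follows that $S(\mathcal D')\le S(\mathcal D)+\Delta-2$. This inequality is trivial if $S(\mathcal D)=3K$, and symmetry gives the first claim. For the second, $u^*$ lies in the level-$4K$ sets of both data sets, and their outputs agree there by locality. □

### A.3 Proof of Theorem 3

*Running time.* Fix $\lambda<3K$. A point outside the box is separated from $\{\Psi_{\mathcal D}\le\lambda\}$ by a face of the box. Given a point $u$ in the box with $\Psi_{\mathcal D}(u)>\lambda$, find the first test that it violates. By Lemma 4, this test is convex on a convex set containing both $u$ and $\{\Psi_{\mathcal D}\le\lambda\}$. Its gradient therefore gives a separating hyperplane. If the gradient is zero, the target set is empty.

On $\{\Psi_{\mathcal D}\le4K\}$, equation (5) bounds all first partial derivatives of all tests by $\varphi'(U)+4qK+1$. So if $\min\Psi_{\mathcal D}\le\lambda-1$, the target set contains a cube of inverse-polynomial side. The ellipsoid method [11] then finds a point within a fixed polynomial number of steps, which we use as its budget. This proves part 3, and shows that
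$$S\le\hat S\le S+2 .$$

*Privacy.* By Lemma 5, $\hat S$ has sensitivity at most $\Delta$. Consider two neighbors.

If both have $\hat S<3K$, they have the same $\hat f$. The output is then the same function of the noisy score on both, and the Laplace mechanism [9] gives the bound with $\delta=0$.

Otherwise one of them has $\hat S=3K$ and always yields $\perp$. The other has $\hat S\ge3K-\Delta$, and yields something else with probability at most $e^{-\epsilon(K-\Delta)/\Delta}\le\delta$. The two output laws are then within total variation distance $\delta$.

*Utility.* Let $\mathcal D$ be regular. At $u=0$ we have $\Omega=0$ and $|c_{g,B}|\le(1+\nu)^qt_{g,|B|}\le1.1\,t_{g,|B|}$. Hence $\Psi_{\mathcal D}(0)\le1.5K$, and $\hat f(\mathcal D)=f(\mathcal D)$.

Apply Lemma 5 along a chain of at most $k$ replacements. The score stays below $3K$, so $\hat f(\mathcal D')=f(\mathcal D)$, and $\hat S(\mathcal D')\le1.5K+k\Delta\le1.75K$. The noisy test fails with probability at most $e^{-\epsilon K/(4\Delta)}\le\delta$. □

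## B Stability of Polynomials and Smooth Programs

### B.1 Proof of Theorem 6

Constants in this proof depend only on $\ell$.

Average $f_g$ over permutations of its records. By Jensen's inequality, this preserves the error bound. Each monomial involves at most $\ell$ records, so the result has the form
$$f_g=\binom{n_0}\ell^{-1}\sum_{A\subseteq[n_0],\,|A|=\ell}\phi(x_A).$$
Here $\phi$ is a symmetric polynomial of degree at most $\ell$, depending on $g$. Its coefficients are at most $P^{O(1)}$ and can be computed in polynomial time.

*The system.* Clip all coordinates to $[-P^2,P^2]$, and take the outputs
$$F_g(w)=8\binom n\ell^{-1}\sum_{A\subseteq[n],\,|A|=\ell}w^A\phi(x_A).$$
Let $q=\ell$ and $R=n/(C_1\sqrt{n_0}\log^\ell P)$ for a large constant $C_1$. Use thresholds $t_{g,0}=14$ and $t_{g,j}=R^{-j}$ for $j\ge1$. Derivatives of order above $\ell$ vanish, so this is a graded system with $\Gamma=P^{O(1)}$. The hypothesis of Theorem 3 holds for large $C$.

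It remains to prove regularity. Clipping alters the data with probability at most $P^{-2}$, so we analyze the unclipped data.

*Second moments.* Write the orthogonal Hoeffding decomposition as $\phi(x_A)=\sum_{E\subseteq A}\phi_{|E|}(x_E)$. Then
$$\frac94\ge\mathbb Ef_g^2=\sum_{j=0}^\ell\binom\ell j^2\binom{n_0}j^{-1}\mathbb E\phi_j^2,$$
so $\mathbb E\phi_j^2\le3n_0^j$.

Derivatives with a repeated index vanish. Let $B$ be a set of size $j\le\ell$, and let $|E\setminus B|=r$. The coefficient of $\phi_{|E|}(x_E)$ in $\partial^BF_g(\mathbf 1)$ is $8$ times the probability that a random $\ell$-subset of $[n]$ contains $B\cup E$. It is at most $8(\ell/n)^{j+r}$. There are at most $2^jn^r$ such sets $E$. By orthogonality,
$$\mathbb E\big(\partial^BF_g(\mathbf 1)\big)^2\le O(1)\sum_{r=0}^\ell n^r\,n^{-2(j+r)}\,n_0^{j+r}=O\big((n_0/n^2)^j\big).$$
The terms with $j=0$ and $r\ge1$ give $\operatorname{Var}F_g(\mathbf 1)=O(n_0/n)$.

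*Tails.* We use the following moment inequality [6]. Under any log-concave probability measure, a polynomial $Y$ of degree at most $\ell$ satisfies $\|Y\|_\alpha\le C_\ell\,\alpha^\ell\|Y\|_2$ for all $\alpha\ge2$, with $C_\ell$ independent of the dimension.

The joint law of the records is log-concave. Take $\alpha=(\ell+3)\log P$, apply Markov's inequality, and take a union bound over $g$ and $B$. With probability at least $1-1/(2P)$,
$$|\partial^BF_g(\mathbf 1)|\le C_1(\sqrt{n_0}/n)^{|B|}\log^\ell P\le R^{-|B|}\qquad(1\le|B|\le\ell),$$
and $|F_g(\mathbf 1)-8\mathbb Ef_g|\le2$.

Since $|\mathbb Ef_g-b_g|\le1/2$, we get $2\le b_gF_g(\mathbf 1)\le14$. So the data set is regular and its answer is $b$. □

### B.2 Proof of Lemma 10

Locality and grading are immediate. For closure, fix a gate $g$, and suppose that $w$ and $v$ satisfy the hypothesis of closure for all earlier gates and their rows of $Q$. Let $F$ be $z_g$ or an entry of row $g$ of $Q$.

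Below, $z$, $G$ and $Q$ are restricted to the gates before $g$, and $h(w)$ is the vector of their data terms. Thus $z=G(z)+h(w)$. Vectors carry the $\ell_\infty$ norm and matrices the induced norm. We take $P$ large throughout.

The tests of order $0$ give $\|z(w)\|\le4V$. So at every complex point within distance $1/2$ of $z(w)$, Cauchy's estimates bound the first partial derivatives of each gate function by $2P$ and the second by $8P$. In that region, $\|G'\|\le2P^2$ and $G'$ is $8P^3$-Lipschitz.

**Claim 15.** *Let $w'\in\mathbb C^n$ satisfy $\|w'-w\|_1\le P$. Suppose that $\|\tilde z-z(w)\|\le0.45$ and $\|\tilde Q\|\le5P^2$, and that both residuals*
$$\tilde z-G(\tilde z)-h(w'),\qquad I-\tilde Q\,(I-G'(\tilde z))\tag{8}$$
*have norm at most $P^{-10}$. Then $\|z(w')-z(w)\|\le1/2$ and $|F(w')|\le P^5$.*

*Proof.* On the ball $\|y-\tilde z\|\le P^{-7}$, consider the map
$$y\mapsto y-\tilde Q\,\big(y-G(y)-h(w')\big).$$
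Its derivative is $E(y)=I-\tilde Q(I-G'(y))$, and
$$\|E(y)\|\le P^{-10}+5P^2\cdot8P^3\cdot P^{-7}\le1/2 .$$
It moves the center by at most $5P^{-8}\le P^{-7}/2$. So it is a contraction of the ball and has a fixed point $y$.

The matrix $\tilde Q$ is invertible because $\|E(y)\|<1$. Hence $y=G(y)+h(w')$. The system is triangular, so $y=z(w')$. Moreover $Q(w')=(I-E(y))^{-1}\tilde Q$, which has norm at most $10P^2$.

Finally, $|z_g(w')|\le P+2P^2$. Row $g$ of the full matrix has diagonal entry $1$, and its other nonzero entries are those of $\nabla G_g(y)^TQ(w')$, which are at most $20P^4$. All these values are at most $P^5$. □

*Weighted derivatives.* Fix $d\in\mathbb C^n$ with $\|d\|_1\le1$, and let $w'(\zeta)=w+\zeta\,(v_id_i)_i$. Let $\tilde z(\zeta)$ and $\tilde Q(\zeta)$ be the degree-$J$ Taylor polynomials of $z(w'(\zeta))$ and $Q(w'(\zeta))$ at $0$.

By hypothesis, the coefficient of $\zeta^j$ is entrywise at most $4R_0^{-j}/j!$ for $\tilde z$ when $1\le j\le J$. For $\tilde Q$ it is at most $4PR_0^{-j}/j!$ when $0\le j\le J$. So on the disc $|\zeta|\le R_0/10$,
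$$\|\tilde z-z(w)\|\le4(e^{0.1}-1)<0.45,\qquad\|\tilde Q\|\le5P^2,\qquad\|w'-w\|_1\le P .$$
On this disc, the residuals (8) are holomorphic and have norm at most $P^5$. They vanish to order $J+1$ at $0$. By the Schwarz lemma, for $|\zeta|\le R_0/\rho$ their norms are at most
$$P^5(10/\rho)^{J+1}\le P^{-10},$$
because $\rho^J\ge P^{16}$.

Claim 15 now applies for every such $d$ and $\zeta$. All gate arguments stay inside the tube, so $d\mapsto F(w+(v_id_i)_i)$ is holomorphic and bounded by $P^5$ on $\|d\|_1\le R_0/\rho$.

Let $j=|B|\in\{q+1,q+2\}$. Cauchy's estimate on the polydisc of radius $R_0/(j\rho)$ in the coordinates of $B$ gives
$$|v^B\partial^BF(w)|\le j^{2j}P^5(\rho/R_0)^j=j^{2j}P^5\rho^{2J-j}\vartheta_j\le\vartheta_j .$$
The last step uses $j>3J$.

*Unweighted derivatives.* If $\|w'-w\|_1\le P^{-11}$, Claim 15 applies with $\tilde z=z(w)$ and $\tilde Q=Q(w)$. Cauchy's estimate gives $|\partial^BF(w)|\le q^{2q}P^{5+11q}$ for $|B|\le q$. All thresholds of these orders are at least $P^{-q}$, so $\Gamma=P^{20q}$ suffices. □

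## C Stability of Smooth Thresholding: Proof of Lemma 13

Constants may depend on $q$, $\gamma$ and $\kappa$. We take $W$ large, which (4) guarantees. Put $R=kW^{\gamma/2}\le n$, and note that $e_r\ge3\tau/4$ for all $r\le T$.

**The threshold function.** For $|\operatorname{Im}z|\le1$, the numbers $e^{L\pm z}$ have positive real part. So $\eta$ is holomorphic near this strip, and
$$|\eta'(z)|=\Big|\frac1{1+e^{L-z}}+\frac1{1+e^{L+z}}\Big|\le\begin{cases}1+e^{-L}&\text{everywhere on the strip},\\2W^{-4}&\text{if }|\operatorname{Re}z|\le0.8L.\end{cases}\tag{9}$$
Also $\eta(0)=0$. On the real line, $z-\eta(z)$ increases from $-L$ to $L$, so $|\eta(z)-z|\le L$.

**The program bounds.** There are at most $W^3$ gates. Each data term is $O(W^{-3/2}/m)$. So the moment gates are at most $1$ at $w=\mathbf 1$, and an admissible reweighting moves them by at most $1/2$.

On the domain of Definition 7 with $V=W^2$, all gate arguments are $O(W^2)$. By (9), the function defining an entry of $Z_r$ is then $O(W^9)$. Hence $P=W^{10}$ is valid.

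Condition (4) gives $\sigma\le\sqrt n$, so every entry of the data has $\psi_2$ norm $O(\sqrt W)$. With probability at least $1-1/(2W)$, nothing is clipped. We analyze the unclipped data and intersect with this event.

**Concentration in one batch.** For $a\in\mathbb C^p$, define
$$\|a\|_*=\|a_H\|_\infty+W^2\|a_{H^c}\|_\infty .$$
Then $\|a\|_2\le\sqrt s\,\|a\|_*$. The entries of $\Theta\Sigma$ are $O(1)$, so incoherence gives $\|(I-\Theta\Sigma)a\|_\infty\le\|a\|_*/4$.

Let $N_r(w)=m^{-1}\sum_{i\in I_r}w_i\Theta x_i\xi_i$. Fix $a$, an admissible $w$, and any constant $C_2$. With probability at least $1-W^{-C_2}$ over batch $r$,
$$\begin{aligned}
\|(I-A_r(w))a\|_\infty&\le0.26\,\|a\|_*, &\qquad \|(A_r(w)-A_r(\mathbf 1))a\|_\infty&\le\frac{\|a\|_*}{100L},\\
\|N_r(\mathbf 1)\|_\infty&\le\frac\tau{100}, & \|N_r(w)-N_r(\mathbf 1)\|_\infty&\le\frac\tau{100L}.
\end{aligned}\tag{10}$$

To see this, note that $(\Theta x)_j\,x^Ta$ has sub-exponential norm $O(\|a\|_2)$, and $(\Theta x)_j\,\xi$ has sub-exponential norm $O(\sigma)$. By Bernstein's inequality, the unweighted averages are within $O(\sqrt{\log W/m})$ times these norms of their means. Each summand is at most $O(\log W)$ times its norm, so reweighting moves an average by $O(R\log W/m)$ times that norm. Thus (10) holds once $m$ exceeds a large constant times
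$$(s+\sigma^2/\tau^2)\log W+R(\sqrt s+\sigma/\tau)\log^2W .$$
This follows from (4), since $T+1=O(\log(2/\tau))=O(\log W)$.

**The induction.** We prove the following for $r=0,\dots,T$, for all admissible $w$ simultaneously.

(a) $\|a_rZ_r(\mathbf 1)-\theta^*\|_\infty\le0.3\,e_r$.

(b) $\|Z_r(w)-Z_r(\mathbf 1)\|_\infty\le1/4$.

(c) For $r'\le r$, the block $\partial Z_r/\partial Z_{r'}$ of $Q(w)$ has entries of modulus at most $1$.

Condition on batches $0,\dots,r-1$, and assume the statements hold for those rounds. Every vector to which we apply (10) is determined by those batches and by $w$. The basic identity is
$$a_rZ_r(w)-\theta^*=(I-A_r(w))\,(\theta_r(w)-\theta^*)+N_r(w).\tag{11}$$

*Statement (a).* For $r\ge1$ and $j\in H$,
$$|\theta_{r,j}(\mathbf 1)-\theta^*_j|\le0.3e_{r-1}+La_{r-1}=0.7e_{r-1}.$$
For $j\notin H$, we have $|Z_{r-1,j}(\mathbf 1)|\le0.75L$, so (9) gives $|\theta_{r,j}(\mathbf 1)|\le e_{r-1}W^{-4}$. Hence $\|\theta_r(\mathbf 1)-\theta^*\|_*\le e_r$. This also holds for $r=0$. By (10) and (11), the error in (a) is at most $0.26e_r+\tau/100\le0.3e_r$.

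*Statement (b) for a fixed $w$.* Let $D=\theta_r(w)-\theta_r(\mathbf 1)$, which is zero if $r=0$. For $r\ge1$ and $j\notin H$, the segment from $Z_{r-1,j}(\mathbf 1)$ to $Z_{r-1,j}(w)$ has real part at most $0.8L$ in absolute value. So (9) gives $\|D\|_*\le1.01a_{r-1}/4\le0.34a_r$. Subtracting two copies of (11),
$$a_r\big(Z_r(w)-Z_r(\mathbf 1)\big)=(I-A_r(w))D-\big(A_r(w)-A_r(\mathbf 1)\big)(\theta_r(\mathbf 1)-\theta^*)+N_r(w)-N_r(\mathbf 1).$$
By (10), its norm is at most $0.26\cdot0.34\,a_r+(e_r+\tau)/(100L)\le0.15\,a_r$.

*Statement (c) for a fixed $w$.* For $r'=r$ the block is the identity. For $r'<r$, each column has the form
$$\tfrac43\,(I-A_r(w))\,\operatorname{diag}\big(\eta'(Z_{r-1}(w))\big)\,c,$$
where $c$ is a column of $\partial Z_{r-1}/\partial Z_{r'}$. By (9), $\|\operatorname{diag}(\eta')c\|_*\le1.01$. So (10) bounds the entries by $0.36$.

*All admissible $w$.* By the induction hypothesis and one application of the chain rule, the rows of $Q$ through round $r$ are bounded by $W^{O(1)}$, with an exponent independent of $r$. Now
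$$\frac{\partial z}{\partial w_i}=Q\,h_{\cdot,i},\qquad\frac{\partial Q}{\partial w_i}=Q\,\frac{\partial\,G'(z)}{\partial w_i}\,Q .$$
So the quantities in (b) and (c) are $W^{O(1)}$-Lipschitz on each of the at most $n^q$ convex sets that make up the admissible region.

A net of size $W^{O(q)}$ therefore approximates them to within $0.1$. A union bound over the net, with $C_2$ large, proves (b) and (c). A further union bound over the rounds completes the induction, with total failure probability at most $1/(2W)$.

**Conclusion.** By (a), all gates have size $O(L/\tau)\le W^2$ at $w=\mathbf 1$. By (b), the gates $Z_r$ and the outputs move by at most $1/4$. Each moment gate feeds a single entry of some $Z_r$, with derivative $O(W^4/a_r)\le W^6$. Together with (c), this bounds all entries of $Q(w)$ by $P$.

Finally, $e_T\le\tau$. So (a) gives $\operatorname{sign}(\theta^*_j)\,Z_{T,j}(\mathbf 1)\ge1.75L$ for $j\in H$, and $|Z_{T,j}(\mathbf 1)|\le0.75L$ for $j\notin H$. Every output has magnitude at least $L/2\ge2$, and $\pm Z_{T,j}-1.25L$ is positive exactly when $\pm\theta^*_j>0$. □
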